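# THE PRICE OF BREGMAN GEOMETRY FOR TIME-SMOOTHED ONLINE BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent methods for stochastic online bilevel optimization average the last $w$ hypergradients and then take a Bregman step. We determine the best scale-invariant local regret of this design, over all constant step sizes and all fixed nonnegative averaging weights, for unconstrained problems with an unbiased hypergradient oracle. Let $\kappa$ be the inner condition number, $V$ the variation of the objectives and $\sigma^2$ the oracle variance. For geometries within a factor $1\pm\delta$ of Euclidean, with $\delta\le1/4$, the optimal worst-case regret over $T$ rounds is

$$\Theta\Big(\kappa^3V+\frac{\sigma^2T}{w}+\delta^2\kappa^{3/2}\sigma\sqrt{VT}\Big).$$

This holds for $\kappa\ge8$, $1\le V\le T/\kappa$, $0<\sigma\le\kappa$ and an explicit range of windows around $\sqrt T$. Since the last term does not depend on $w$, a non-Euclidean geometry limits the variance reduction that smoothing can deliver. The lower bound uses one time-invariant, high-dimensional reference function. The upper bound mixes a long tapered window with a short window of mass $\Theta(\delta^2)$. We also show that the usual uniform window can have linear regret in Euclidean $\mathbb R^3$ for every step size, with exact hypergradients and $w=V=\sqrt T$.

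## 1 INTRODUCTION

Hyperparameter tuning on a data stream and actor–critic learning in a changing environment both lead to *online bilevel optimization (OBO)*. In round $t=1,\dots,T$ the learner plays $\lambda_t\in\mathbb R^{d_1}$ and faces

$$F_t(\lambda)=f_t(\lambda,\beta_t^*(\lambda)),\qquad \beta_t^*(\lambda)=\arg\min_{\beta\in\mathbb R^{d_2}}g_t(\lambda,\beta).\tag{1}$$

The function $F_t$ may be nonconvex, so performance is measured by *local regret*, a sum of squared window-averaged gradients (Hazan et al., 2017; Aydore et al., 2019). Tarzanagh et al. (2024) and Lin et al. (2023) brought this criterion to OBO. Bohne et al. (2024) added noise and Bregman steps.

Our starting point is *Bregman Geometry for Stochastic Online Bilevel Optimization*, cited as [BG]. Its method, SOBBO, feeds the uniform average of $w$ stored hypergradients into a Bregman step. The stated guarantee holds for every strongly convex reference function, and all its noise terms decay as $1/w$. This leaves two questions.

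**Question 1: Smoothing.** Averaging suppresses noise, but it also makes the search direction stale. Bohne et al. (2026) carry the staleness as an extra term and assume that it is sublinear. Nazari et al. (2025) avoid windows by using a corrected momentum and further variation measures. Jia et al. (2026) obtain optimal deterministic rates for $w=1$ and for a different windowed regret. None of these works identifies the best way to average stored hypergradients.

**Question 2: Geometry.** A step along the current gradient is a descent direction in every geometry. An average of old gradients need not be. Can a Bregman step benefit from a long window as much as a Euclidean step can?

| Method | Geometry | Regret |
|---|---|---|
| SOBBO, as stated in [BG] | any | $O\big((1+\sigma^2)T/w+V+H_{2,T}\big)$ |
| Jia et al. (2026), $w=1$, no noise | Euclidean | $\Theta(1+V)$ |
| **Uniform weights, no noise (Theorem 2)** | Euclidean | $\Omega(\min\{T,\,TV/w,\,wV\})$ |
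| **Best weights (Theorems 4 and 5)** | distortion $\delta$ | $\Theta\big(V+\sigma^2T/w+\delta^2\sigma\sqrt{VT}\big)$ |

Table 1: **Local regret at fixed $\kappa$.** $H_{2,T}$ is the inner path variation. The last two rows are for unconstrained problems with a hypergradient oracle. The last row requires the parameter range (6).

**Our contributions.** We work with constant step sizes and fixed nonnegative weights, in the unconstrained oracle setting.

1. **Uniform windows can fail at every step size.** The counterexample applies verbatim to SOBBO. Its stated bound therefore cannot hold with constants independent of the domain's diameter.
2. **Two time scales repair the method.** In Euclidean geometry we obtain $O(\kappa^3V+\sigma^2T/w)$. For $w\gtrsim\sigma\sqrt{T/(\kappa^3V)}$, distortion $\delta\le1/4$ adds $O(\delta^2\kappa^{3/2}\sigma\sqrt{VT})$, even if the geometry changes adaptively.
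3. **No weights do better.** In the range (6), one fixed reference function forces all three terms, whatever the step size and weights.

Several ingredients have precedents. Periodic counterexamples to heavy-ball momentum appear in Lessard et al. (2016) and Goujaud et al. (2023). The stabilizing effect of convex memory kernels goes back to Levin & Nohel (1964). Fast and slow averages are mixed by Ma & Yarats (2019) and Pagliardini et al. (2025). The closest lower bound is that of Drori & Shamir (2020) for plain SGD, from which we borrow symmetric noise in fresh coordinates. Lemma 8 uses the rare-observation oracle of Arjevani et al. (2023). To our knowledge, the geometric obstruction and the resulting optimal rate are new.

Section 2 fixes the model. Section 3 treats uniform windows, Section 4 gives the new weights, and Section 5 shows that they are optimal. Proofs are in the appendices.

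## 2 PRELIMINARIES

### 2.1 NOTATION AND ASSUMPTIONS

Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences. The functions in (1) are fixed before play begins.

**Assumption A** (Regularity). *Each of $f_t$, $\nabla f_t$, $\nabla g_t$ and $\nabla^2g_t$ is $1$-Lipschitz, and $g_t(\lambda,\cdot)$ is $(1/\kappa)$-strongly convex.*

**Assumption B** (Variation). *We have $|F_t|\le1$ and $\sum_{t<T}\sup_\lambda|F_{t+1}(\lambda)-F_t(\lambda)|\le V$, where $V\ge1$.*

**Assumption C** (Oracle). *Write $u_t=\nabla F_t(\lambda_t)$. After playing $\lambda_t$, the learner observes $\hat u_t=u_t+\xi_t$. Given the past, $\xi_t$ has mean zero and second moment at most $\sigma^2$.*

We write $H_{2,T}=\sum_{t<T}\sup_\lambda\|\beta_{t+1}^*(\lambda)-\beta_t^*(\lambda)\|^2$. The sequences $u,\hat u,\xi$ vanish for $t\le0$. The window average of a sequence $v$ is $(U_mv)_t=\frac1m\sum_{i=0}^{m-1}v_{t-i}$.

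**Lemma 1** (Ghadimi & Wang, 2018; constants as in [BG, Lemma 11]). *Under Assumption A, $\nabla F_t$ is $L$-Lipschitz with $L:=(1+\kappa)^3$.*

### 2.2 WEIGHTED BREGMAN STEPS

**Definition 1.** *A reference function $\phi$ has distortion at most $\delta<1$ at scale $\rho$ if it is the convex conjugate of a $C^2$ function $\psi$ with $\|\rho\nabla^2\psi-I\|\le\delta$ everywhere.*

Such a $\phi$ is $\rho/(1+\delta)$-strongly convex. The Bregman step from $\lambda$ along $q$, and its gradient mapping, are

$$\lambda^+=\nabla\psi(\nabla\phi(\lambda)-\alpha q),\qquad \mathcal G_\phi(\lambda,q,\alpha)=(\lambda-\lambda^+)/\alpha .$$

---
**Algorithm 1** Weighted Bregman method

**Require:** step size $\alpha>0$; weights $k_0,\dots,k_{w-1}\ge0$ with sum $1$; reference functions $\phi_t$

Set $\lambda_1=0$. For $t=1,\dots,T$:
1. Play $\lambda_t$ and observe $\hat u_t$.
2. Set $q_t=\sum_{i<w}k_i\hat u_{t-i}$.
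3. Set $\lambda_{t+1}=\lambda_t-\alpha\,\mathcal G_{\phi_t}(\lambda_t,q_t,\alpha)$.
---

The weights $k_i=1/w$ give the outer update of SOBBO. The choice $k_0=1$ gives stochastic mirror descent, and geometric weights give truncated momentum.

### 2.3 SCALE-INVARIANT BILEVEL LOCAL REGRET

The regret of [BG] is $BLR_w(T)=\sum_{t\le T}\|\mathcal G_{\phi_t}(\lambda_t,(U_wu)_t,\alpha)\|^2$. Multiplying every $\phi_t$ and $\alpha$ by a factor $b$ leaves the iterates unchanged and divides $BLR_w(T)$ by $b^2$. A large $\rho$ can therefore hide any power of $\kappa$ without changing a single decision. We use the invariant quantity

$$\mathcal R:=\rho^2\,\mathbb E\,BLR_w(T)$$

and normalize $\rho=1$. Integrating $\nabla^2\psi$ along a segment then gives

$$\|\mathcal G_\phi(\lambda,q,\alpha)-q\|\le\delta\|q\|.\tag{2}$$

The regret always uses the uniform window, whichever weights the algorithm uses. For limitations of windowed criteria themselves, see Hallak (2026).

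## 3 UNIFORM SMOOTHING UNDER AN EXACT ORACLE

**Theorem 2** (Proof in Appendix B). *Let $2\le w\le T/4$, $V\ge1$, $k_i=1/w$ and $\phi_t=\frac12\|\cdot\|^2$ on $\mathbb R^3$. For every $\alpha>0$ there is an instance satisfying Assumptions A–C, with $\kappa=1$, $\sigma=0$, $H_{2,T}=0$ and $f_t$ independent of $\beta$, on which*

$$\mathcal R\ge c\min\{T,\;TV/w,\;wV\}.$$

Steps below order $1/w$ cannot keep up with the drift. Larger steps can make the iterates follow a helix on a level set of a fixed objective, with an average gradient that never shrinks.

**Corollary 2.1** (Linear Regret). *If $w=V=\sqrt T\ge4$, the worst-case regret in Theorem 2 is $\Omega(T)$ for every step size.*

Since $f_t$ ignores $\beta$, the estimator of [BG] returns $\nabla F_t$ exactly, for any inner parameters. Constraining the method to a sufficiently large ball changes neither the iterates nor the regret. Theorem 6 of [BG], whose bound contains no diameter, would give $O(\sqrt T)$ here. The gap is in the first display of the proof of [BG, Theorem 17]. That display applies the descent lemma as if all $w$ stored points moved by the newest increment, whereas each moves by its own.

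*Remark.* At a fixed step size, the ball must grow with $T$. Suppose the domain has diameter $D$, the gradients are exact and bounded by $G$, and the weights are uniform. Optimality of the projected step and summation by parts, with $q_0=0$, give

$$\alpha\,BLR_w(T)\le\sum_t\langle q_t,\lambda_t-\lambda_{t+1}\rangle=\sum_t\langle q_t-q_{t-1},\lambda_t-\lambda_{T+1}\rangle\le 2GDT/w .$$

Our lower bounds concern unconstrained or diameter-free guarantees.

## 4 TWO-SCALE SMOOTHING UNDER A STOCHASTIC ORACLE

### 4.1 A TAPERED WINDOW

The helix exists because a sequence can be negatively correlated with its own uniform average. A quadratic taper prevents this. Define

$$P_i=\frac{3(w-i)(w-i+1)}{w(w+1)(w+2)}\quad(0\le i<w),\qquad (Pv)_t=\sum_{i<w}P_iv_{t-i}.\tag{3}$$

These weights sum to one, and $P_0=3/(w+2)$.

**Lemma 3.** *Every sequence $v$ that vanishes for $t\le0$ satisfies*

$$\sum_{t\le T}\langle v_t,(Pv)_t\rangle\ge\frac14\max\Big\{\sum_{t\le T}\|(Pv)_t\|^2,\ \sum_{t\le T}\|(U_wv)_t\|^2\Big\}.$$

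### 4.2 A FAST COMPONENT

Distortion adds an error $\delta\|u_t\|\|q_t\|$ to the descent inequality. Lemma 3 controls averages of $u$, but not $u$ itself. We therefore add a short window of length $m$:

$$q=\theta\,U_m\hat u+(1-\theta)P\hat u,\qquad\theta=16\delta^2,\qquad\alpha=\frac1{32mL}.\tag{4}$$

**Theorem 4** (Proof in Appendix C). *Suppose Assumptions A–C. Let every $\phi_t$ have distortion at most $\delta\le1/4$; it may depend on all observations through round $t$. For every integer $1\le m\le w$, Algorithm 1 with the choice (4) satisfies*

$$\mathcal R\le C\Big(mLV+\frac{\sigma^2T}w+\frac{\delta^4\sigma^2T}m\Big).$$

*If $w\ge\sigma\sqrt{T/(LV)}$, then $m=\max\{1,\lceil\delta^2\sigma\sqrt{T/(LV)}\rceil\}$ gives*

$$\mathcal R\le C\Big(LV+\frac{\sigma^2T}w+\delta^2\sigma\sqrt{LVT}\Big).\tag{5}$$

## 5 OPTIMALITY ANALYSIS

Consider the parameter range

$$\kappa\ge8,\quad 1\le V\le\frac T\kappa,\quad 0<\sigma\le\kappa,\quad \sigma\sqrt{\frac T{LV}}\le w\le\min\Big\{\frac{\sqrt{LVT}}\sigma,\frac T4\Big\}.\tag{6}$$

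When the first three conditions hold and $T\ge16$, the interval for $w$ contains $\sqrt T$.

**Theorem 5** (Proof in Appendix D). *Assume (6) and $0\le\delta\le1/4$. There is one reference function $\phi$ on $\mathbb R^{(w+1)(T+2)}$, of distortion at most $\delta$, with the following property. For every step size and every choice of weights in Algorithm 1 with $\phi_t\equiv\phi$, some instance satisfying Assumptions A–C and $H_{2,T}\le2V$ has*

$$\mathcal R\ge c\Big(LV+\frac{\sigma^2T}w+\delta^2\sigma\sqrt{LVT}\Big).$$

For the last term, we let one coordinate slide down a constant slope while the other coordinates are pushed uphill at the same rate. After $O(w)$ rounds this needs no further change in the objective. If recent gradients carry weight below order $\delta^2$, the reference function supplies the push. If they carry more, the noise does.

**Corollary 5.1** (Optimal Rate). *Under (6), the bound (5) is the best worst-case guarantee for Algorithm 1 over geometries of distortion at most $\delta\le1/4$, up to absolute constants. This remains true if the step size and weights are tuned to the geometry.*

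For example, fix $\kappa\ge8$ and $0<\sigma\le\kappa$, and let $w=V=\sqrt T$ grow. The optimal regret is $\Theta(\sqrt T+\delta^2T^{3/4})$, so any fixed positive distortion changes the exponent.

The same construction shows that the mass of the fast component in (4) has the right order.

**Corollary 5.2** (A Fast Component Is Necessary). *Let $\kappa\ge8$, $V\ge1$, $w\le T/4$ and $0<\delta\le1/4$. There is a fixed reference function of distortion at most $\delta$ for which the following holds. If the $\lceil C/(\alpha L\delta)\rceil$ newest weights sum to at most $c\delta^2$, then some noiseless instance satisfying Assumptions A–C has $\mathcal R\ge c\,\delta^2T\min\{\kappa^2,LV/w\}$.*

## 6 CONCLUSION

With suitable weights, time smoothing gives the full $1/w$ variance reduction in Euclidean geometry. In the range (6), distortion $\delta$ costs an additional $\Theta(\delta^2\kappa^{3/2}\sigma\sqrt{VT})$ in the worst case. The term $\kappa^3V$ also remains once regret is measured invariantly.

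The lower bounds concern Algorithm 1 and a constructed geometry. They do not exclude gains from a geometry matched to a particular problem. The upper bound assumes an unbiased oracle and does not include the cost of solving the inner problem.

## A PRELIMINARIES

**Cumulative weights.** Let $S_m=\sum_{0\le i<m}k_i$, with $k_i=0$ for $i\ge w$. Then $S_m$ is nondecreasing, equals $0$ for $m\le0$, and equals $1$ for $m\ge w$. For a fixed $\phi$ with $\nabla\phi(0)=0$, the dual iterates $y_t=\nabla\phi(\lambda_t)$ satisfy

$$y_t=-\alpha\sum_{l<t}S_{t-l}\,\hat u_l.\tag{7}$$

**Constant slopes.** Let $\delta\le1/4$ and $w\le T/4$. If one fixed coordinate of $u_t$ equals $-\epsilon$ for all $t\ge2$, then (2) gives

$$\mathcal R\ge(1-\delta)^2(T-w)\epsilon^2\ge T\epsilon^2/4.\tag{8}$$

The simplest example uses one Euclidean coordinate $s$:

$$F_t(s)=-\frac{\epsilon^2}\ell\sin\frac{\ell(s-s_t)}\epsilon,\qquad s_t=\alpha\epsilon\sum_{m<t}S_m.\tag{9}$$

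By (7) and induction, the iterates are $s_t$ and the slope there is $-\epsilon$. Moreover, $\sup|F_{t+1}-F_t|\le\epsilon^2\min\{\alpha,2/\ell\}$.

**Rescaling.** Fix a smooth, compactly supported $\zeta:\mathbb R\to[0,1]$ that equals $1$ on a neighborhood of $[0,10^5]$. Call a smooth function *tame* if its derivatives of orders $0$ through $3$ have norm at most $C_0$. Here $C_0\ge1$ is an absolute constant, fixed large enough for the explicit families below.

Suppose $F_t=\ell r^2\Phi_t(\cdot/r)$ and $\psi=r^2\tilde\psi(\cdot/r)$. Then $\lambda_t/r$ follows Algorithm 1 for $\Phi_t$ and $\tilde\psi$, with step $\gamma=\alpha\ell$ and noise $\xi_t/(\ell r)$.

The next lemma realizes such functions as bilevel objectives. It uses the familiar device of amplification through a linear inner solution.

**Lemma 6.** *There is an absolute $c_0\in(0,1]$ such that the following holds for $\kappa\ge8$. Suppose the $\Phi_t$ are tame and*

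$$\ell\le c_0L,\qquad\ell r\le c_0\kappa,\qquad C_0\ell r^2\le1.\tag{10}$$

*Then $F_t=\ell r^2\Phi_t(\cdot/r)$ arises in (1) from functions satisfying Assumption A. Moreover $|F_t|\le1$, and $H_{2,T}$ is at most twice the variation of $(F_t)$.*

*Proof.* Fix a smooth, compactly supported $\tau$ with $\tau(x)=x$ on $[-1,1]$. Write $\beta=(z,b)\in\mathbb R^{d_1}\times\mathbb R$ and $R=\kappa r/4$. Set $f_t=b$ and

$$g_t=\frac{\|\beta\|^2}\kappa-\frac{\langle\lambda,z\rangle}2+E_t(\beta),\qquad E_t(\beta)=\frac{F_t(4z/\kappa)^2-2R\,\tau(b/R)F_t(4z/\kappa)}\kappa .$$

Let $e=\ell r^2/R\le4c_0$. Then $E_t=(eR^2/\kappa)\tilde E_t(\beta/R)$, where $\tilde E_t(z,b)=e\Phi_t(z)^2-2\tau(b)\Phi_t(z)$. The first three derivatives of $\tilde E_t$ are bounded by an absolute constant. For small $c_0$ this gives

$$\|D^2E_t\|\le Ce/\kappa\le1/\kappa,\qquad\|D^3E_t\|\le Ce/(\kappa R)=16C\ell/\kappa^3\le1 .$$

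So $g_t$ is $(1/\kappa)$-strongly convex in $\beta$, its Hessian is $1$-Lipschitz, and $\|\nabla^2g_t\|\le3/\kappa+1/2\le1$.

Also $|F_t|\le C_0eR\le R$. Hence $\nabla_\beta g_t$ vanishes at $(\kappa\lambda/4,F_t(\lambda))$, which is therefore $\beta_t^*(\lambda)$. The remaining claims follow from this formula and (10). ∎

## B PROOF FOR UNIFORM SMOOTHING

*Proof of Theorem 2.* We take $g_t=\frac12\|\beta\|^2$ and $f_t=F_t(\lambda)$. Put

$$\omega=\frac{3\pi}{2w},\qquad\gamma=\sqrt{6\pi}\,\sin\frac\omega2\le\frac{11}w,\qquad\mu=\frac\omega\gamma\in[0.4,\,0.6].$$

*Small steps: $\alpha\le2C_0\gamma$.* Use (9) with $\ell=1$ and $\epsilon^2=\min\{1,V/(\alpha T)\}$. The assumptions hold, and (8) gives $\mathcal R\ge c\min\{T,wV\}$.

*Large steps: $\alpha>2C_0\gamma$.* Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Consider the tame function and the helix

$$\Phi(s,x)=\zeta(|x|^2)\operatorname{Re}(e^{-\mathrm is}x),\qquad v_t=\big(\omega t,\ (1-\mathrm i)\mu e^{\mathrm i\omega t}\big)\quad(t\in\mathbb Z).$$

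Then $\Phi(v_t)=\mu$ and $\nabla\Phi(v_t)=(-\mu,e^{\mathrm i\omega t})$. We claim that

$$v_{t+1}-v_t=-\frac\gamma w\sum_{j=0}^{w-1}\nabla\Phi(v_{t-j}).\tag{11}$$

The first coordinate reads $\omega=\gamma\mu$. For the second, $\sum_{j<w}e^{-\mathrm i\omega j}=(1-\mathrm i)/(1-e^{-\mathrm i\omega})$. The claim thus reduces to $4\mu\sin^2(\omega/2)=\gamma/w$, which holds by the choice of $\gamma$.

Let $M=\min\{1,V/(2w)\}$, $G^2=M/(2C_0^2)$ and $r=\alpha G/\gamma$. Define

$$F(\lambda)=M\sin\Big(\frac{Gr}M\big(\Phi(\lambda/r)-\mu\big)\Big).$$

Then $|F|\le M$, $\|\nabla F\|\le C_0G\le1$ and $\|\nabla^2F\|\le C_0^2G^2/M+C_0\gamma/\alpha\le1$. On the helix, $\nabla F(rv_t)=G\nabla\Phi(v_t)$.

Define recursively $F_t(\lambda)=F(\lambda-\lambda_t+rv_t)$. The algorithm is deterministic, so this sequence can be fixed in advance. It gives $u_t=G\nabla\Phi(v_t)$.

By (11), $\lambda_t-rv_t$ is constant for $t\ge w$, and hence so is $F_t$. The variation is at most $2wM\le V$. Finally, (8) gives $\mathcal R\ge T\mu^2G^2/4\ge c\min\{T,TV/w\}$. ∎

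## C PROOF FOR TWO-SCALE SMOOTHING

*Proof of Lemma 3.* Set $v_t=0$ for $t>T$ as well. In this proof, sequence norms sum over all of $\mathbb Z$, which can only enlarge the right side of the claim. Let

$$N=\frac{w(w+1)(w+2)}6,\qquad m^j_t=\sum_{0\le i<j}v_{t-i},\qquad E=\sum_{j=1}^w\|m^j\|^2,\qquad A_i=\sum_t\langle v_t,v_{t-i}\rangle .$$

Expanding the square gives

$$\|m^j\|^2=jA_0+2\sum_{i\ge1}(j-i)_+A_i\le2\sum_{i\ge0}(j-i)_+A_i.$$

Since $\sum_{j=1}^w(j-i)_+=NP_i$, we obtain $E\le2N\langle v,Pv\rangle$.

Next, $NPv=\sum_{j=1}^w(w-j+1)m^j$ and $\sum_{j\le w}j^2\le2N$. By Cauchy–Schwarz, $\|Pv\|^2\le2E/N\le4\langle v,Pv\rangle$.

Finally, $m^w_t=m^j_t+m^{w-j}_{t-j}$. Squaring and summing over $t$ and $j=0,\dots,w$ gives $(w+1)\|m^w\|^2\le4E$. Hence $\|U_wv\|^2\le\frac{4(w+2)}{3w}\langle v,Pv\rangle\le4\langle v,Pv\rangle$. ∎

*Proof of Theorem 4.* For random sequences write $\langle v,v'\rangle_T=\mathbb E\sum_{t=1}^T\langle v_t,v_t'\rangle$, with norm $\|\cdot\|_T$. All norms below are finite because $\nabla F_t$ is bounded. Orthogonality of martingale differences gives $\|U_j\xi\|_T^2\le\sigma^2T/j$. Define

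$$\Lambda^2=\frac{3V}\alpha+\frac{\sigma^2T}w+\frac{\theta^2\sigma^2T}m,\qquad M^2=\theta\|u\|_T^2+(1-\theta)\langle\hat u,P\hat u\rangle_T .$$

We will show that $M\le9\Lambda$. By Lemma 3 and Cauchy–Schwarz,

$$\|q\|_T\le\theta\|u\|_T+(1-\theta)\|P\hat u\|_T+\theta\|U_m\xi\|_T\le2M+\Lambda.\tag{12}$$

*Descent.* Assumption B gives $\sum_t[F_t(\lambda_t)-F_t(\lambda_{t+1})]\le2+V\le3V$. By $L$-smoothness, (2) and $\alpha L\le1/32$,

$$\langle u,q\rangle_T\le\frac{3V}\alpha+\delta\|u\|_T\|q\|_T+\frac{\|q\|_T^2}{32}\le\Lambda^2+\frac M4\|q\|_T+\frac{\|q\|_T^2}{32}.\tag{13}$$

The second inequality uses $\delta=\sqrt\theta/4$.

*Staleness over the short window.* Let $\Gamma=\max_{0\le i\le m}\|u-u_{\cdot-i}\|_T$. Set $F_t=0$ and $\lambda_t=0$ for $t\le0$.

A bounded $2L$-smooth function $H$ on $\mathbb R^{d_1}$ satisfies $\|\nabla H\|^2\le8L\sup|H|$, as one gradient step shows. Therefore

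$$\|u_t-u_{t-i}\|\le L\|\lambda_t-\lambda_{t-i}\|+\big(8L\sup|F_t-F_{t-i}|\big)^{1/2}.$$

Since $\|\lambda_{t+1}-\lambda_t\|\le2\alpha\|q_t\|$, it follows that

$$\Gamma\le2\alpha Lm\|q\|_T+\sqrt{8Lm(1+V)}\le\frac{\|q\|_T}{16}+\frac\Lambda{\sqrt6}\le\frac M8+\Lambda.\tag{14}$$

*Correlation with the search direction.* The vector $u_{t-m}$ is determined before every noise term in $(U_m\xi)_t$. Hence $\langle u,U_m\xi\rangle_T=\langle u-u_{\cdot-m},U_m\xi\rangle_T$. Also $\|u-U_mu\|_T\le\Gamma$. Together these give

$$\theta\langle u,U_m\hat u\rangle_T\ge\theta\|u\|_T^2-\Gamma(M+\Lambda).$$

For the long window,

$$\langle u,P\hat u\rangle_T=\langle\hat u,P\hat u\rangle_T-P_0\|\xi\|_T^2\ge\langle\hat u,P\hat u\rangle_T-3\Lambda^2 .$$

Thus $\langle u,q\rangle_T\ge M^2-\Gamma(M+\Lambda)-3\Lambda^2$. Combining this with (12)–(14) yields

$$M^2\le\tfrac34M^2+\tfrac32M\Lambda+\tfrac{161}{32}\Lambda^2,$$

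so $M\le9\Lambda$.

*Regret.* Using $\|U_wu\|_T\le\|u\|_T$ and Lemma 3,

$$\|U_wu\|_T^2\le\theta\|u\|_T^2+(1-\theta)\big(2\|U_w\hat u\|_T^2+2\|U_w\xi\|_T^2\big)\le8M^2+2\Lambda^2.$$

By (2), $\mathcal R\le650(1+\delta)^2\Lambda^2$, which is the first claim. The stated $m$ is at most $w$, and substituting it gives (5). ∎

## D PROOF OF THE LOWER BOUND

Throughout this appendix, $\kappa\ge8$, $V\ge1$, $w\le T/4$ and $\delta\le1/4$. Put $a=\alpha L$, $\nu=LV/T$ and $a_1=2\pi/c_0$. Fix a number $G>0$ with

$$G^2\le2\kappa^2,\qquad wG^2\le LV.\tag{15}$$

A small absolute constant $c_1$ is chosen last. The constants $C$ do not depend on it.

### D.1 THE REFERENCE FUNCTION

Fix a smooth $B:\mathbb R\to[0,1]$ that is supported in $[0,4]$, is nonincreasing on $[2,4]$, and has $B'=-1$ on $[3,7/2]$. Let $C_1=16\sup|B'|^2$. We take $C_0\ge2C_1$.

Write points of $\mathbb R^{T+2}$ as $(s,x)$ with $x=(x_j)_{j=w}^{w+T}$. Given $n\ge1$, split these indices into consecutive groups $I$ of size $n$, the last possibly smaller. For $A\in\{B,B'\}$ and $e\in\{1,2\}$, define

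$$\Phi^n_{A,e}(s,x)=\sum_I\zeta(\|x_I\|^2)\,\frac1n\sum_{j\in I}A(s-j/n)\,\frac{(\sqrt n\,x_j)^e}e .$$

These functions are tame, uniformly in $n$ and $T$. Indeed, the factor multiplying $\zeta$ is a linear or diagonal quadratic form in $x_I$. Its norm, and the norms of its first three $s$-derivatives, are bounded by absolute constants. The cutoff bounds $\|x_I\|$, and at most six groups contribute near any $s$.

Let $\eta=\delta/C_0$ and $r_0=c_1G/L$. On $w+1$ copies of $\mathbb R^{T+2}$, set

$$\psi(y)=\frac12\|y^{(0)}\|^2+\sum_{n=1}^wr_0^2\,\psi_n(y^{(n)}/r_0),\qquad\psi_n=\frac12\|\cdot\|^2-\eta\,\Phi^n_{B',1}.$$

Its conjugate $\phi$ has distortion at most $\delta$ and satisfies $\nabla\phi(0)=0$. It does not depend on the step size or the weights. Each instance below uses one block, and the other blocks stay at zero. Block $0$ is Euclidean.

### D.2 TWO ELEMENTARY INSTANCES

In the remaining lemmas, an *instance* satisfies Assumptions A–C and $H_{2,T}\le2V$. By Lemma 6, it suffices to check tameness, (10), the variation and the noise.

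**Lemma 7.** *For every step size and all weights, some noiseless instance has $\mathcal R\ge cT\min\{\kappa^2,\nu/\min(a,1)\}$. If $a\ge a_1$, some noiseless instance has $\mathcal R\ge cTG^2$.*

*Proof.* Use (9) in block $0$, so that $r=\epsilon/\ell$.

For the first claim, take $\ell=c_0L$ and $\epsilon^2=c_1\min\{\kappa^2,\nu/\min(a,1)\}$. The variation is at most $2T\epsilon^2\min(a,1)/(c_0L)\le V$.

For the second, choose $\ell\in[c_0L/2,c_0L]$ with $\alpha\ell\in2\pi\mathbb Z$, and take $\epsilon^2=c_1G^2$. For $t\ge w$, the shift $s_{t+1}-s_t=\alpha\epsilon$ is a whole number of periods. The variation is therefore at most $2w\epsilon^2/\ell\le V$.

In both cases (10) holds for small $c_1$, and (8) applies. ∎

**Lemma 8.** *Under (6), for every step size and all weights, some instance has $\mathcal R\ge c\sigma^2T/w$.*

*Proof.* Split time into epochs of $2w$ rounds. In epoch $j$ use $F_t=-(\epsilon^2/\ell)\sin(\ell s^{(j)}/\epsilon)$, where $s^{(j)}$ is a fresh coordinate of block $0$. Take $\ell=c_0L$ and $\epsilon^2=c_1\sigma^2/w$. Then (10) holds. The variation is at most $T\epsilon^2/(w\ell)\le V$, since $\sigma^2/w^2\le\nu$.

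Independently in each round, the oracle returns $4w\,u_t$ with probability $1/(4w)$ and zero otherwise. It is unbiased, with variance at most $4w\epsilon^2\le\sigma^2$.

With probability at least $1/2$, it returns zero throughout a given epoch. Then $s^{(j)}$ stays at zero, and each of the last $w$ rounds of that epoch contributes at least $\epsilon^2/2$. There are at least $T/(4w)$ complete epochs. ∎

### D.3 THE MAIN CONSTRUCTION

Let $\delta>0$ and $a<a_1$. Define

$$\vartheta=\frac\eta{4\sqrt{C_1}},\qquad n_0=\Big\lceil\frac1{c_0a\vartheta}\Big\rceil,\qquad\text{so that}\quad\frac1{c_0\vartheta}\le an_0\le\frac C\delta.\tag{16}$$

Note that $\vartheta$ is an absolute constant times $\delta$.

**Lemma 9.** *In each of the following cases, some instance has $\mathcal R\ge c\,\delta^2G^2T$.*

*(a) $S_{5n_0}\le\vartheta^2$. In this case the instance is noiseless.*

*(b) $S_{5n_0}>\vartheta^2$, $1/a\le\delta^2w$ and $G^2\le a\delta^2\sigma^2$.*

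*Proof.* In each case we will choose an integer $n$ and a slope $\mu$ with

$$n_0\le n\le Cw,\qquad\vartheta\le\mu\le54,\qquad n/\mu\le n_0/\vartheta.\tag{17}$$

We first work in rescaled variables, with step $\gamma=1/(n\mu)$. Write $(p_t,z_t)$ for the dual iterate and $(s_t,x_t)$ for the primal iterate.

**Step 1: a clock.** We prescribe the first gradient coordinate to be $-\mu_t$, where $\mu_1\in[0,\mu]$ and $\mu_t=\mu$ for $t\ge2$. This coordinate receives no noise. By (7),

$$np_t=\frac{\mu_1}\mu S_{t-1}+\sum_{l=2}^{t-1}S_{t-l}\in[0,t-1].$$

Choose $\mu_1$ so that $np_{w+1}$ is an integer. For $t\ge w+1$ we have $np_{t+1}=np_t+1$.

Call $np_t-j$ the *age* of coordinate $j$ in round $t$. All ages are nonpositive through round $w+1$. After that they are integers and grow by one per round. From round $t_0=2w+4n+1$ through round $T$, each age $0,\dots,4n$ belongs to exactly one coordinate.

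Call a group *active* if some member has age in $(0,4n)$. All members of an active group have age at most $5n$. Inactive groups contribute nothing to the derivatives of $\Phi^n_{A,e}$ at $s=p_t$.

In each case we will specify a function $\Phi$ and a candidate trajectory, and use the objectives

$$\Phi_t(s,x)=\Phi(s-s_t+p_t,x)-\big(\mu_t+\partial_s\Phi(p_t,x_t)\big)\sin(s-s_t).\tag{18}$$

Since $\mu\le54$, these have absolutely bounded derivatives, and our choice of $C_0$ covers them. They satisfy

$$\nabla\Phi_t(s_t,x_t)=\big(-\mu_t,\ \nabla_x\Phi(p_t,x_t)\big).$$

They stop changing at round $t_0$, provided that

$$s_t-p_t\ \text{is constant}\quad\text{and}\quad-\partial_s\Phi(p_t,x_t)=\mu\qquad\text{for }t\ge t_0.\tag{19}$$

**Step 2: in case (a), the geometry drives the clock.** Take $n=n_0$. Since $S_{5n}<1$, we have $n\le w$. Work in block $n$ with $\Phi=\Phi^n_{B,1}$. Set

$$b_1=\frac1n\sum_{0<i<4n}B'(i/n)^2,\qquad b_2=\frac1{n^2}\sum_{0<l<i<4n}B'(i/n)S_{i-l}B(l/n).$$

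At least $n/2$ integers lie in $[3n,7n/2]$, so $1/2\le b_1\le C_1$. Also $|b_2|\le C_1\vartheta^2=\eta^2/16\le\eta^2b_1^2/4$. Hence

$$\mu:=\tfrac12\Big(\eta b_1+\sqrt{\eta^2b_1^2+4b_2}\Big)\in[\eta/4,\,2C_1\eta]\subset[\vartheta,1].$$

This choice satisfies (17) and solves $\mu=\eta b_1+b_2/\mu$.

In the candidate trajectory, a coordinate of age $i$ has dual value $Z_i/\sqrt n$ and primal value $X_i/\sqrt n$, where

$$Z_i=-\gamma\sum_{0<l<i}S_{i-l}B(l/n),\qquad X_i=Z_i-\eta B'(i/n).$$

Both vanish for $i\le0$. Set $s_t=p_t-\eta\,\partial_s\Phi^n_{B',1}(p_t,z_t)$.

For $i\le5n$ we have $|Z_i|\le4n\gamma\vartheta^2\le4\vartheta\le1$ and $|X_i|\le2$. So every active cutoff equals one near the candidate points. Two facts follow:

- $\nabla\psi_n(p_t,z_t)=(s_t,x_t)$.
- A coordinate of age $i$ receives the gradient $B(i/n)/\sqrt n$.

By (7) and induction on $t$, the candidate is the actual trajectory.

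For $t\ge t_0$, the difference $s_t-p_t=-\frac\eta n\sum_iB''(i/n)Z_i$ is constant. Moreover,

$$-\partial_s\Phi(p_t,x_t)=-\frac1n\sum_iB'(i/n)X_i=\eta b_1+\gamma nb_2=\mu .$$

This proves (19).

**Step 3: in case (b), the noise drives the clock.** Let $n$ maximize $S_m/m^2$ over integers $m\ge5n_0$. Then

$$S_{3n}\le9S_n,\qquad S_n>\vartheta^2,\qquad\frac n{\sqrt{S_n}}\le\frac{5n_0}\vartheta,\qquad n\le\max\{5n_0,w\}.$$

By (16) and $1/a\le\delta^2w$, we have $n_0\le Cw$. So $\mu:=54\sqrt{S_n}$ satisfies (17).

Work in the Euclidean block with $\Phi=\Phi^n_{B,2}$, so that $s_t=p_t$. In the round when coordinate $j$ has age $2n$, add noise $-\varsigma\chi_j$ to that coordinate. The $\chi_j$ are independent uniform signs, and $\varsigma>0$ is chosen below. At most one coordinate receives noise in any round.

In the candidate trajectory, coordinate $j$ equals $\chi_jX_i$ at age $i$. Here $X_i=0$ for $i\le2n$, and otherwise

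$$X_i=\gamma\varsigma S_{i-2n}-\gamma\sum_{2n<l<i}S_{i-l}B(l/n)X_l.\tag{20}$$

We claim that

$$\tfrac12\gamma\varsigma S_{i-2n}\le X_i\le\gamma\varsigma S_{i-2n}\qquad(2n<i\le5n).\tag{21}$$

Assume this for smaller ages. The subtracted term in (20) is then nonnegative. By monotonicity of $S$, it is at most $3n\gamma S_{3n}\cdot\gamma\varsigma S_{i-2n}$. Since $3n\gamma S_{3n}\le27S_n/\mu\le1/2$, the claim follows.

By (21) and the shape of $B$,

$$W:=-\frac12\sum_iB'(i/n)X_i^2\ge\frac{n\gamma^2\varsigma^2S_n^2}{16}.$$

The $X_i$ are linear in $\varsigma$, so $W$ is a positive multiple of $\varsigma^2$. Choose $\varsigma$ so that $W=\mu$. Then

$$n\gamma^2\varsigma^2S_n^2\le16\mu.\tag{22}$$

Every active group now has $\|x_I\|^2\le81n\gamma^2\varsigma^2S_n^2\le81\cdot16\cdot54<10^5$, so its cutoff equals one nearby. A coordinate of age $i$ therefore receives the true gradient $B(i/n)\chi_jX_i$. By (7) and (20), the candidate is the actual trajectory. For $t\ge t_0$ we have $-\partial_s\Phi(p_t,x_t)=W=\mu$, which proves (19).

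The function $\Phi$ is even in each $x_j$. The objectives (18) thus do not depend on the signs and can be fixed in advance.

**Step 4: restoring the scale.** In both cases set

$$\epsilon=\frac{c_1G}{an_0},\qquad\ell=\frac\gamma\alpha,\qquad r=\alpha n\epsilon,\qquad F_t=\ell r^2\Phi_t(\cdot/r).$$

In case (a) this gives $r=r_0$, as block $n$ requires. By (16), $c_1\delta G/C\le\epsilon\le c_1\vartheta G$. By (16) and (17),

$$\ell\le\frac1{\alpha n_0\vartheta}\le c_0L,\qquad\ell r=\frac\epsilon\mu\le c_1G,\qquad\ell r^2=\frac{\alpha n\epsilon^2}\mu\le\frac{c_1^2G^2}L .$$

With (15), these bounds give (10) for small $c_1$. By (19), the variation is at most $2C_0t_0\ell r^2\le Cc_1^2wG^2/L\le V$.

In case (b), the noise has magnitude at most $\ell r\varsigma=\epsilon\varsigma/\mu$. Using (22), $\mu^2=54^2S_n$, (16) and (17),

$$\|\xi_t\|^2\le\frac{16\epsilon^2n\mu}{S_n^2}\le\frac{C\epsilon^2n_0}{\vartheta^3}\le\frac{Cc_1^2G^2}{a\delta^2}\le\sigma^2 .$$

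Finally, the clock coordinate of $u_t$ equals $-\ell r\mu=-\epsilon$ for $t\ge2$. Now (8) gives $\mathcal R\ge c\,\delta^2G^2T$. ∎

### D.4 COMBINING THE INSTANCES

*Proof of Theorem 5.* Take $G^2=\sigma\sqrt\nu$. Since $L\le2\kappa^3$, condition (6) implies $\nu\le2\kappa^2$ and (15). Lemma 7 gives an instance with $\mathcal R\ge cT\nu=cLV$. Lemma 8 gives one with $\mathcal R\ge c\sigma^2T/w$.

For $\delta>0$ it remains to obtain $c\,\delta^2G^2T=c\,\delta^2\sigma\sqrt{LVT}$. Let $a_0=\sqrt\nu/(\delta^2\sigma)$.

- If $a\le a_0$, then $\min\{\kappa^2,\nu/a\}\ge\delta^2G^2$, and the first part of Lemma 7 applies.
- If $a\ge a_1$, the second part of Lemma 7 applies.
- If $a_0<a<a_1$, then $1/a\le\delta^2\sigma/\sqrt\nu\le\delta^2w$ and $G^2\le a\delta^2\sigma^2$. One of the two cases of Lemma 9 applies.

All these instances use the same $\phi$. The largest of the three lower bounds is at least a third of their sum. ∎

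*Proof of Corollary 5.2.* Take $G^2=\min\{\kappa^2,LV/w\}$, which satisfies (15). If $a\ge a_1$, use the second part of Lemma 7. Otherwise (16) gives $5n_0\le C/(a\delta)$. For suitable absolute constants, the hypothesis then implies $S_{5n_0}\le\vartheta^2$, and Lemma 9(a) applies. ∎
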